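# Optimal Update Sources for Packet Drop Control in an Energy Harvesting Node with a Large Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an energy harvesting node that spends one unit of energy on each wake-up and drops the status updates it sleeps through. The source receives no feedback, and we optimize its schedule jointly with the node's policy. Time is continuous, delivery is instantaneous, and the two ends share a clock. Energy arrives as a Poisson process of known rate $q$ into a battery of size $B$, and the source sends at rate at most $\lambda$. For $q<\lambda\le 2q$, we prove that the least average age of information is

$$\frac1{2q}+(1+o(1))\,\frac{\varpi^4}{2(\lambda-q)B^2}\qquad(B\to\infty),$$

where $\varpi=2.622\ldots$ is the lemniscate constant. For each fixed $\lambda>2q$, the sharp constant is given by a scalar quantization formula. The lower bound holds under partial power down, even if the node knows all future packet times. It is attained under full power down by a source that overlays packet trains of slightly different periods. Evenly spaced sources leave an excess age of order at least $1/B$.

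## I. Introduction

This paper concerns *information freshness* at a node that harvests the energy it needs to receive updates. Such a node has to sleep through some packets, and each dropped packet is a lost chance to reduce its age of information (AoI).

Rafiee and Ozel [1] formulated this as a control problem at the receiver. They distinguished *partial* power down, in which a sleeping node still notices packets, from *full* power down, in which it does not. For a memoryless source in slotted time, they evaluated age-threshold schemes with unit and infinite batteries. Their work raises a question about the limits of such control: how fresh can a node be, under any source, if all it can do is drop packets?

Most work on freshness with harvested energy treats *generate-at-will* transmitters [2]–[6]. Their optimal finite-battery policies use battery-dependent age thresholds [4], [5]. Adjusting the update period slightly according to the battery level brings the age within $O((\log B)^2/B^2)$ of its infinite-battery value [3]; see [7] for a similar tradeoff in utility. A receiver with no return channel cannot make this adjustment, because it does not choose the packet times. Nodes that accept packets whenever they have energy are analyzed in [8], and harvesting actuators in [9]. Links with two uncoordinated harvesting ends are studied for throughput in [10]. To our knowledge, the best source for a harvesting receiver, and the age it allows, have not been determined.

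In this paper, we settle this question for large batteries in the continuous-time counterpart of [1], with Poisson energy arrivals. The source knows $q$ and $B$ but never sees the battery. Its surplus rate $\lambda-q$ is the budget for dropped packets. When $q<\lambda\le2q$, the optimal scheme satisfies

$$(\text{surplus rate})\times(\text{excess age})\times B^2\ \longrightarrow\ \varpi^4/2 .$$

Thus any fixed surplus gives the order $B^{-2}$ that feedback would give, whereas the order without surplus is $B^{-1}$. We also find the sharp constant for every fixed $\lambda>2q$. The same law holds when the source itself harvests energy at rate $\lambda>q$ into a much larger battery.

The two power down modes have the same optimal excess age to first order. The source that achieves it works like a vernier scale. It runs packet trains of slightly different periods side by side, and the node changes trains where they coincide.

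Our lower bound rests on two facts. Random harvests spread out the distribution of the battery level at a rate that the node must offset. A source with few packets offers few distinct reception rates with which to do so. The second fact uses an exchange argument in the style of Aubry's crossing lemma [11]. The upper bound uses a potential function of the kind that solves Brownian drift control [12]. Coincidences between different periods have been used before for neighbor discovery [13].

## II. The Model

Time is continuous and is scaled so that $q=1$. For general $q$, replace $\lambda$ by $\lambda/q$ and divide ages by $q$. We write $\delta=\lambda-1$.

### A. Information Update Model

A *source* is a locally finite, possibly random set $X\subset(0,\infty)$ of packet times. It is independent of the node's energy arrivals and satisfies

$$\limsup_{t\to\infty}\mathbb E|X\cap(0,t]|/t\le\lambda .$$

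The age starts at zero, grows at unit rate, and returns to zero at each reception. If $Q(t)$ is the area under the age curve up to time $t$, the average AoI is $\Delta=\limsup_t\mathbb EQ(t)/t$. We call $\Delta-1/2$ the *excess age*.

### B. Energy Model

Energy units arrive as a unit-rate Poisson process into an initially full battery of integer size $B$. A wake-up is instantaneous, requires a nonempty battery, and costs one unit. A packet is received exactly when the node wakes at its arrival time. The node has a clock, knows the law of $X$, observes energy causally, and may randomize.

*Partial power down (P):* the node observes all past and present packet arrivals.

*Full power down (F):* the node learns only the outcomes of its own past wake-ups.

Let $\mathcal E_P(\lambda,B)\le\mathcal E_F(\lambda,B)$ be the infima of the excess age over sources and policies in the two modes.

### C. Vernier Schemes

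Divide time into identical *frames* of integer length $L$, and each frame into *stages* of integer length. In a stage of length $\ell$, the *lane with slip* $\nu\in\mathbb Z$ consists of $\ell+\nu$ points with spacing $\ell/(\ell+\nu)$, the last at the end of the stage.

A vernier source transmits on one or more lanes in each stage. At the start of a frame, the node uses its battery level to select one lane per stage. It wakes at the selected points whenever it has energy. The source is deterministic, so this is an (F) scheme.

### D. The Optimal Excess Age

For a square-integrable random variable $Z$ and an integer $k\ge1$, let

$$V_Z(k)=\sup\{2\operatorname{Cov}(Z,W)-\operatorname{Var}W:\ W\text{ takes at most }k\text{ values}\}.$$

This is $\operatorname{Var}Z$ minus the least mean square error of a $k$-level quantizer. Since $\sqrt{V_Z(k)}=\sup_W\operatorname{Cov}(Z,W)/\sqrt{\operatorname{Var}W}$ for $k\ge2$, and $V_Z(1)=0$,

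$$\big|\sqrt{V_Z(k)}-\sqrt{V_{Z'}(k)}\big|\le\|Z-Z'\|_2. \tag{1}$$

Let $\bar V_Z(\lambda)$ be the supremum of $\sum_j\alpha_jV_Z(k_j)$ over finite probability vectors $\alpha$ and positive integers $k_j$ with $\sum_j\alpha_jk_j\le\lambda$. This is the least concave majorant of $V_Z$. We also index these quantities by the law or density of $Z$.

Call a density $f$ *admissible* if it is continuous and positive on a compact interval and zero elsewhere. Define

$$K_f=\frac12\Big(\int\sqrt f\Big)^2,\qquad \kappa(\lambda)=\sup_{f\text{ admissible}}\frac{K_f^2}{2\bar V_f(\lambda)} .$$

**Theorem 1.** *Let $B\to\infty$. Suppose that $\lambda>1$ is fixed, or that $\lambda\in(1,2]$ varies with $B$ and $\delta B\to\infty$. Then*

$$\mathcal E_P(\lambda,B)\sim\mathcal E_F(\lambda,B)\sim\frac{\kappa(\lambda)}{B^2}.$$

*Vernier schemes attain this asymptotic value, and the lower bound holds even if the node knows all of $X$ in advance. Moreover,*

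$$\kappa(\lambda)=\frac{\varpi^4}{2(\lambda-1)}\quad\text{for }1<\lambda\le2,\qquad \varpi=\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}}, \tag{2}$$

*and $\kappa$ is nonincreasing with limit $\pi^2/2$ as $\lambda\to\infty$.*

We first prove (2). By translation, we may take $f$ to have mean zero. Let $g$ be its quantile function and put $G(p)=\int_p^1g$. Then $g'$ is continuous and positive on $[0,1]$, $G(0)=G(1)=0$, and $\int\sqrt f=\int_0^1\sqrt{g'}$.

**Lemma 1.** *For every admissible $f$ and every $k$, $V_f(k)\le(k-1)V_f(2)$. Formula (2) holds.*

*Proof.* A $k$-valued $W$ is a constant plus positive multiples of $k-1$ nested indicators. Let $s_i$ be the standard deviations of these terms. They are nonnegatively correlated, so

$$2\operatorname{Cov}(Z,W)-\operatorname{Var}W\le\sum_i\big(2s_i\sqrt{V_f(2)}-s_i^2\big)\le(k-1)V_f(2).$$

Hence $\bar V_f(\lambda)=\delta V_f(2)$ for $\delta\le1$.

By scaling, it remains to show that the supremum of $K_f$ subject to $V_f(2)\le1$ is $\varpi^2$. We have $V_f(2)=\sup_pG(p)^2/(p(1-p))$, so the constraint says that $G\le G_0:=\sqrt{p(1-p)}$. The function $G_1=G_0^{3/2}$ is concave, and

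$$-G_0''=\frac1{4G_0^3},\qquad\int_0^1\frac{dp}{G_1}=\frac{\Gamma(1/4)^2}{\Gamma(1/2)}=2\sqrt2\,\varpi .$$

Each of $G,G_0,G_1$ is the integral of its negative second derivative against the symmetric nonnegative kernel $\min(p,r)-pr$. Tonelli's theorem therefore gives

$$\int g'G_1=\int G\,(-G_1'')\le\int G_0\,(-G_1'')=\int(-G_0'')\,G_1=\frac14\int\frac1{G_1}.$$

By Cauchy–Schwarz, $2K_f\le\int g'G_1\cdot\int1/G_1\le2\varpi^2$.

Conversely, take $g'=\min\{-G_0'',n\}$. The kernel representation gives $G\le G_0$, and $K_f\to\varpi^2$ as $n\to\infty$. ∎

## III. Packet Drop Control under Partial Power Down

In this section, we prove the lower bound, allowing the node to know $X$.

Put $L=\lfloor B^{5/4}\rfloor$, let the horizon $t$ be a multiple of $L$, and consider the frames $I_j=(jL,(j+1)L]$. The reception times cut $[0,t]$ into *gaps*. On a gap of length $T$, define

$$w=\frac1T-1,\qquad\psi(w)=\frac{w^2}{2(1+w)} .$$

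Thus $w$ is the deviation of the current reception rate from the harvesting rate.

Let $\Lambda$ be the energy lost by time $t$ to overflow or to wake-ups without a packet. The integral $\int_0^tw$ is the number of gaps minus $t$, so conservation of energy gives

$$\mathbb E\int_0^tw=-\mathbb E\Lambda+O(B). \tag{3}$$

Since $Q(t)=\int_0^tT/2$ and $T/2=1/2-w/2+\psi(w)$,

$$\mathbb EQ(t)-\frac t2=\mathbb E\int_0^t\psi(w)+\frac12\mathbb E\Lambda+O(B). \tag{4}$$

### A. The Spread of the Battery Level

**Lemma 2.** *Let $f$ be admissible with mean zero. For every source and policy there are random variables $Z_j$, each with conditional density $f$ given $X$, such that*

$$\sum_j\mathbb E\Big[Z_j\int_{I_j}w\Big]\ge(1-o(1))\frac{K_ft}{B}-\|g\|_\infty\mathbb E\Lambda-O(B).$$

*Here $o(1)$ refers to $B\to\infty$, and the error bounds depend only on $f$.*

*Proof.* Condition on $X$ throughout. For an integrable $Y\in\mathbb Z_{\ge0}$ with quantile function $y(p)$, define

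$$\Phi(Y)=\int_0^1g(p)y(p)\,dp=\sum_{i\ge0}G(\mathbb P[Y\le i]).$$

By the rearrangement inequality, $\mathbb E[g(U)Y]\le\Phi(Y)$ for every $U$ uniform on $[0,1]$, with equality if $Y=y(U)$.

Let $b\in\{0,\dots,B\}$ be random, and let $N$ be an independent unit-rate Poisson process. We claim that, uniformly in the law of $b$,

$$\Phi(b+N(L))-\Phi(b)\ge(1-o(1))K_fL/B. \tag{5}$$

Put $p_i=\mathbb P[b+N(s)\le i]$ for $0\le s\le L$. Then $dp_i/ds=p_{i-1}-p_i$. Using $\int g=0$, we obtain

$$\frac d{ds}\Phi(b+N(s))=\sum_ig(p_i)(p_i-p_{i-1})=\sum_i\int_{p_{i-1}}^{p_i}\big(g(p_i)-g(p)\big)\,dp .$$

Every term of the last sum is nonnegative.

Fix $\theta\in(0,1)$. Choose $\zeta>0$ so that $\min g'\ge(1-\theta)\max g'$ on every interval of length at most $\zeta$. If some $p_i-p_{i-1}$ exceeds $\zeta$, the sum is at least $\zeta^2\min_{[0,1]}g'/2$, which exceeds $K_f/B$ for large $B$.

Otherwise, the $i$th term is at least $\frac{1-\theta}2\big(\int_{p_{i-1}}^{p_i}\sqrt{g'}\big)^2$. By Chebyshev's inequality, the indices $i\in[s-\theta B,\,s+B+\theta B]$ carry probability at least $1-L/(\theta B)^2=1-o(1)$. Cauchy–Schwarz over these indices bounds the sum below by

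$$\frac{(1-\theta)\big(\int_0^1\sqrt{g'}-o(1)\big)^2}{2\big((1+2\theta)B+1\big)} .$$

As $\theta$ is arbitrary, (5) follows.

Now let $b_j$ be the battery level at the start of $I_j$. Let $A_j$, $n_j$ and $\Lambda_j$ be the harvest, the number of receptions and the energy lost in $I_j$. Then $b_{j+1}=b_j+A_j-n_j-\Lambda_j$, and $A_j$ is independent of $b_j$.

Let $U_j$ be the quantile rank of $b_j+A_j$, randomized within atoms so that it is uniform, and put $Z_j=g(U_j)$. Then

$$\Phi(b_{j+1})\ge\mathbb E[Z_jb_{j+1}]=\Phi(b_j+A_j)-\mathbb E[Z_j(n_j+\Lambda_j)].$$

Apply (5) and sum over $j$, using $0\le\Phi(b_j)\le B\|g\|_\infty$. Finally, $\mathbb EZ_j=0$ and $\big|\int_{I_j}w-(n_j-L)\big|\le2$. Replacing $n_j$ by $\int_{I_j}w$ thus changes the sum by $O(t/L)=o(t/B)$. ∎

### B. The Rates a Source Can Offer

Fix a realization of $X$ and a frame $I$. A *path* is an increasing sequence in $(X\cap(0,t))\cup\{0,t\}$ whose first point is at most $\inf I$, whose last point is at least $\sup I$, and whose other points are interior to $I$. Its gaps define a function $w$ on $I$. Put

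$$\Pi_I(p)=\max_{\text{paths}}\int_I\big(pw-\psi(w)\big).$$

This is a convex function of $p$. The next lemma says that offering $k$ useful rates at once takes about $k$ packets per unit time.

**Lemma 3.** *Let $Z'$ have mean zero and take $m$ values. Let $a,\beta\ge0$ satisfy $V_{Z'}(k)<a+\beta(k-1)$ for all $k\ge2$. There is $\varepsilon_0>0$, depending only on $Z',a,\beta$, such that for $0<\varepsilon\le\varepsilon_0$ and $\gamma=\beta\varepsilon^2/2$,*

$$\mathbb E\,\Pi_I(\varepsilon Z'+\gamma)\le\tfrac12\varepsilon^2aL+\gamma\big(|X\cap I|-L+m^2\big).$$

*Proof.* For each value $z_i$ of $Z'$, take the lexicographically first path attaining $\Pi_I(\varepsilon z_i+\gamma)$, with rate function $w_i$. Let $k(s)$ be the number of distinct gaps of these paths that cover time $s$, and let $I'=\{s\in I:k(s)\ge2\}$.

*Counting gaps.* Suppose that two of the paths share interior points $x<y$ and take equally many steps between them. Both segments then have the same $\int w$. By optimality, they also have the same $\int\psi(w)$, so exchanging them preserves optimality. The lexicographic rule forces the segments to coincide.

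Say that paths $i$ and $i'$ *split* at a common interior point $x$ if their next points differ. Every split except possibly the last is followed by a first common interior point $y$. The numbers of steps from $x$ to $y$ must differ, so $\int_x^y(|w_i|+|w_{i'}|)\ge1$. The intervals $(x,y)$ are disjoint and lie in $I'$, up to finitely many points. The pair therefore splits at most $1+\int_{I'}(|w_i|+|w_{i'}|)$ times.

At most $m$ distinct gaps start outside the interior of $I$. The number that start at an interior point is at most one plus the number of pairs that split there. Hence the total number $n_I$ of distinct gaps satisfies

$$n_I\le|X\cap I|+m^2+m\int_{I'}\sum_i|w_i| . \tag{6}$$

*A pointwise bound.* Fix a time $s$ that is not a path point, and write $k=k(s)$. Let $e$ range over the $k$ gaps covering $s$, with rate deviations $w_e$. Let $w$ be the random variable equal to $w_i(s)$ when $Z'=z_i$. We claim that

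$$\mathbb E\big[(\varepsilon Z'+\gamma)w-\psi(w)\big]+\gamma m\mathbf 1_{\{k\ge2\}}\sum_i|w_i|\le\frac{\varepsilon^2a}2+\gamma\Big(\sum_e(1+w_e)-1\Big). \tag{7}$$

If $k=1$, then $w$ is constant and (7) reduces to $-\psi(w)\le\varepsilon^2a/2$.

Let $k\ge2$. Both $|\mathbb Ew|$ and $|\sum_ew_e|$ are at most $\sum_i|w_i|$, which is at most $\mathbb E|w|/\min_i\mathbb P[Z'=z_i]$. It therefore suffices to show, for a constant $C$ determined by $Z'$ and $\beta$, that

$$\mathbb E\big[\varepsilon Z'w+C\varepsilon^2|w|-\psi(w)\big]\le\tfrac12\varepsilon^2\big(a+\beta(k-1)\big). \tag{8}$$

Put $C'=4(\max|Z'|+1)$ and take $\varepsilon$ small. Where $|w|>C'\varepsilon$, we have $\psi(w)\ge C'\varepsilon|w|/4$, so the integrand is nonpositive. Elsewhere it equals $\varepsilon Z'w-w^2/2+O(\varepsilon^3)$.

The variable $w\mathbf 1_{\{|w|\le C'\varepsilon\}}$ takes at most $k$ values. The left side of (8) is thus at most $\varepsilon^2V_{Z'}(k)/2+O(\varepsilon^3)$. Since $k\le m$ and the hypothesis is strict, (8) holds for small $\varepsilon$.

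Finally, integrate (7) over $I$. As $1+w_e$ is the reciprocal of the length of $e$, we have $\int_I\sum_e(1+w_e)\le n_I$. Substituting (6) cancels the integral over $I'$ and gives the lemma. ∎

### C. The Lower Bound

Fix an admissible $f$ with mean zero and $\theta>0$. Choose $a_0,\beta_0\ge0$ such that

$$V_f(k)\le a_0+\beta_0(k-1)\ \text{ for all }k,\qquad a_0+\beta_0\delta=\bar V_f(\lambda).$$

For $\delta\le1$, Lemma 1 allows the choice $(0,V_f(2))$, which does not depend on $\delta$. For fixed $\delta>1$, use a supporting line of $\bar V_f$. Set

$$(a,\beta)=(1+\theta)(a_0,\beta_0),\qquad\sigma=a+\beta\delta,\qquad\varepsilon=\frac{K_f}{\sigma B},\qquad\gamma=\frac{\beta\varepsilon^2}2 .$$

In both regimes of Theorem 1, $\varepsilon\to0$.

Round $Z\sim f$ randomly to its neighbors on a fine grid, obtaining $Z'$ with $\mathbb E[Z'\mid Z]=Z$. By (1) and $V_f(k)\ge V_f(2)>0$, a fine enough grid gives $V_{Z'}(k)<(1+\theta)V_f(k)$ for all $k\ge2$. Lemma 3 then applies.

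The node's receptions define a path in each frame. Jensen's inequality, conditionally on $X$, gives

$$\mathbb E\Big[(\varepsilon Z_j+\gamma)\int_{I_j}w-\int_{I_j}\psi(w)\Big]\le\mathbb E\,\Pi_{I_j}(\varepsilon Z_j+\gamma)\le\mathbb E\,\Pi_{I_j}(\varepsilon Z'+\gamma),$$

where $Z'$ is independent of $X$. Sum over $j$ and apply Lemmas 2 and 3 and (3):

$$\mathbb E\int_0^t\psi(w)+(\varepsilon\|g\|_\infty+\gamma)\mathbb E\Lambda\ge(1-o(1))\frac{\varepsilon K_ft}B-\frac{\varepsilon^2at}2-\gamma\Big(\mathbb E|X\cap(0,t]|-t+\frac{m^2t}L\Big)-O(B).$$

For large $B$, the coefficient of $\mathbb E\Lambda$ is below $1/2$. Use (4), divide by $t$, and let $t\to\infty$. Since $\delta L\to\infty$,

$$\Delta-\frac12\ge(1-o(1))\frac{\varepsilon K_f}B-(1+o(1))\frac{\varepsilon^2\sigma}2=\frac{(1-o(1))K_f^2}{2(1+\theta)\bar V_f(\lambda)B^2},$$

uniformly over sources and policies. Letting $\theta\to0$ and optimizing over $f$ proves the lower bound in Theorem 1.

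We also need a bound that is uniform in $\lambda$. For $p<1/2$,

$$pw-\psi(w)\le1-p-\sqrt{1-2p}=p^2/2+O(p^3).$$

Use this in place of Lemma 3, with $\gamma=0$ and $\sigma=\operatorname{Var}f$. The resulting constant is $K_f^2/(2\operatorname{Var}f)$. The density $(2/\pi)(1+z^2)^{-2}$, which is extremal in Carlson's inequality [14], has $K_f=\pi$ and variance one. Its truncations give $\kappa(\lambda)\ge\pi^2/2$ and

$$\Delta-\frac12\ge(1-o(1))\frac{\pi^2}{2B^2}\qquad\text{uniformly over all sources.} \tag{9}$$

This argument needs no conditioning on $X$, so (9) also holds for a node that can request updates at will.

## IV. Packet Drop Control under Full Power Down

In this section, we construct matching vernier schemes. Put

$$d=\min\{\delta,1\},\qquad\lambda^*=\max\{\lambda,2\},\qquad\varepsilon=\frac1{dB} .$$

Then $\lambda^*$ is fixed, $\varepsilon\to0$, $\delta=d(\lambda^*-1)$, and $\kappa(\lambda)=\kappa(\lambda^*)/d$ by (2). It suffices to achieve excess age at most $(c+o(1))\varepsilon/B$ for every $c>\kappa(\lambda^*)$.

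### A. Choice of Lanes

Let $\mathcal H$ be the convex set of functions

$$H(z)=\sum_j\alpha_j\max_{v\in\mathcal V_j}\big(zv-v^2/2\big),$$

where $\alpha$ is a finite probability vector with positive entries, the $\mathcal V_j\subset\mathbb R$ are finite and nonempty, and $\sum_j\alpha_j|\mathcal V_j|\le\lambda^*$. The maximum equals $(z^2-\operatorname{dist}(z,\mathcal V_j)^2)/2$. Hence every compactly supported probability measure $\mu$ satisfies

$$\sup_{H\in\mathcal H}\int H\,d\mu\ge\bar V_\mu(\lambda^*)/2. \tag{10}$$

**Lemma 4.** *Let $0<\rho<1$, $c\rho^2>\kappa(\lambda^*)$ and $R>0$. Some $H\in\mathcal H$ satisfies $c+H>0$ on $[-R,R]$ and*

$$\int_{-R}^R\frac{dz}{2(c+H(z))}<\rho .$$

*Proof.* The set $\mathcal U=\{u\in C[-R,R]:u>0,\ \int1/(2u)<\rho\}$ is nonempty, open and convex. Suppose that it is disjoint from $c+\mathcal H$. By the Hahn–Banach theorem, there is a nonzero signed measure $\mu$ with $\int(c+H)\,d\mu\le\int u\,d\mu$ for all $H\in\mathcal H$ and $u\in\mathcal U$. Since $\mathcal U$ is closed under adding nonnegative functions, $\mu\ge0$. Normalize it to a probability measure.

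Let $\chi$ be a continuous symmetric density supported in $[-\theta,\theta]$. Let $f$ be the mixture of $\mu*\chi$ and the uniform density on $[-R-\theta,R+\theta]$, with weights $1-\theta$ and $\theta$. Then $f$ is admissible. On $[-R,R]$, define

$$u=\frac{(1+\theta)\int\sqrt f}{2\rho}\,\big(f^{-1/2}*\chi\big).$$

Jensen's inequality gives $1/(f^{-1/2}*\chi)\le\sqrt f*\chi$, so $u\in\mathcal U$. Using (10) and $\mu*\chi\le f/(1-\theta)$,

$$c+\frac{\bar V_\mu(\lambda^*)}2\le\int u\,d\mu\le\frac{1+\theta}{1-\theta}\cdot\frac{K_f}\rho\le\frac{1+\theta}{1-\theta}\Big(\frac{\bar V_f(\lambda^*)}2+\frac{\kappa(\lambda^*)}{\rho^2}\Big).$$

The last step uses $K_f^2\le2\kappa(\lambda^*)\bar V_f(\lambda^*)$ and the arithmetic–geometric mean inequality. As $\theta\to0$, (1) gives $\bar V_f(\lambda^*)\to\bar V_\mu(\lambda^*)$. Thus $c\le\kappa(\lambda^*)/\rho^2$, a contradiction. ∎

Fix $\rho$ as in the lemma. Choose $\eta\in(0,1/5)$ with $\rho/(1-5\eta)+\eta<1$. Then choose $R\ge1$ so large that $32/(\eta R^{1/4})\le\eta$ and

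$$\frac\eta4\big(|z|^{5/4}-1\big)-\frac{c|z|}R\ge\frac\eta8|z|^{5/4}\qquad\text{for }|z|\ge R .$$

Take $H$ from Lemma 4 and define, on all of $\mathbb R$,

$$u(z)=c+(1-5\eta)H(z)+\frac\eta4\big(|z|^{5/4}-1\big)_+ .$$

Convexity and $H(0)\le0$ give $H(z)\ge-c|z|/R$ for $|z|\ge R$. Hence $u\ge\eta|z|^{5/4}/8$ there, while $u\ge(1-5\eta)(c+H)$ on $[-R,R]$. It follows that, for some $c_1>0$,

$$\int_{\mathbb R}\frac{dz}{2u(z)}<1,\qquad u(z)\ge c_1(1+|z|^{5/4}),\qquad|u'(z)|=O(1+|z|^{1/4}). \tag{11}$$

None of these choices depends on $B$.

### B. The Scheme

Let $L$ be any integer with $L/B\to\infty$ and $L\le B^{5/4}$.

*The source.* A stage with *weight* $\alpha$ and *menu* $\mathcal V$ has length $\ell=\lfloor d\alpha L\rfloor$. For each $v\in\mathcal V$, it carries a lane whose slip $\nu$ is an integer nearest to $\varepsilon v\ell$. A frame consists of:

- one main stage for each term of $H$, with weight $(1-5\eta)\alpha_j$ and menu $\mathcal V_j$;
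- one guard stage for each $i\ge0$ with $16^i\le6/\varepsilon$, with weight $\eta2^{-i}$ and menu $\{0,\pm4^i\}$;
- a single lane of slip zero in the remaining time.

The guard stages supply strong corrections when the battery is nearly empty or nearly full.

Every weight is $\Omega(\varepsilon^{1/4})$ and $dL=L/(\varepsilon B)$, so the main and guard stage lengths tend to infinity uniformly. Also, $\alpha|v|$ is bounded away from zero when $v\ne0$, and $\varepsilon|v|=O(\sqrt\varepsilon)$. Thus all spacings are $1+o(1)$ and, uniformly over lanes,

$$\nu=(1+o(1))\frac LB\,\alpha v,\qquad\frac{\nu^2}{2(\ell+\nu)}=(1+o(1))\frac{\varepsilon L}B\cdot\frac{\alpha v^2}2. \tag{12}$$

The sum of $|\nu|$ over all lanes is $O(\varepsilon^{-1/4}L/B)$, which is both $o(\delta L)$ and $O(LB^{-3/4})$. The number of packets per frame is therefore at most

$$L+dL\big[(1-5\eta)(\lambda^*-1)+4\eta\big]+o(\delta L)\le\big(1+(1-\eta/2)\delta\big)L \tag{13}$$

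for large $B$. The rate constraint is met.

*The node.* By (11), choose $\theta\in(0,1/2)$ with $\int1/(2u)<(1-\theta)(1-2\theta)$. Define $z(x)=-6/\varepsilon$ for $x\le\theta$. From there, let it solve

$$z'=2(1-\theta)u(z)$$

until it reaches $6/\varepsilon$, and keep it constant afterwards. It reaches $6/\varepsilon$ before $x=1-\theta$.

If a frame starts with battery level $b$, the node computes $z=z(b/B)$. In each main stage, it selects a $v$ maximizing $zv-v^2/2$. In guard stage $i$, it selects $\operatorname{sign}(z)4^i$ if $16^i\le|z|<16^{i+1}$, and $0$ otherwise.

### C. The Average Age

Let $n$ be the number of wake-ups planned in a frame, and let $J$ be the sum of $\nu^2/(2(\ell+\nu))$ over the selected lanes. If every planned wake-up took place, the area in the frame would be

$$L/2+(L-n)/2+J. \tag{14}$$

When $|z|\ge1$, the one nonzero guard selection has

$$\alpha(zv-v^2/2)\ge\eta2^i|z|/2\ge\eta|z|^{5/4}/4 .$$

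So the sum of $\alpha(zv-v^2/2)$ over all stages is at least $u(z)-c$. The sum of $\alpha(|zv|+v^2)$ is $O(u(z))$ by (11). Hence (12) gives, uniformly in $b$,

$$\varepsilon z(n-L)-J\ge\frac{\varepsilon L}B\big[(1-o(1))u(z)-c\big]. \tag{15}$$

*Drift of a potential.* Define $h$ on $\mathbb R$ by $h(0)=0$ and $h'(x)=\varepsilon z(x/B)$. It is convex, with slope $-6$ on $(-\infty,\theta B]$ and slope $6$ on $[(1-\theta)B,\infty)$.

By (11), the differential equation and $1/\varepsilon\le B$, the function $x\mapsto\log u(z(x/B))$ has Lipschitz constant at most $CB^{-3/4}$. Therefore, for almost every $y$,

$$h''(b+y)\le2(1-\theta)\frac\varepsilon B\,u(z)\,e^{CB^{-3/4}|y|}.$$

Let $A$ be the harvest in the frame, and put $Y=A-n$. Given $b$, this is a shifted Poisson variable. Its variance is $L=o(B^{3/2})$, and its mean is $L-n=O(LB^{-3/4})=o(\sqrt L)$. Thus $\mathbb E[Y^2e^{CB^{-3/4}|Y|}]=(1+o(1))L$. Taylor's formula and (15) give, for large $B$ and every $b$,

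$$\mathbb Eh(b+Y)-h(b)+J\le\frac{\varepsilon L}B\big[c-(\theta-o(1))u(z)\big]\le\frac{c\,\varepsilon L}B. \tag{16}$$

*Empty and full battery.* Let $M$ count the wake-ups missed in the frame for lack of energy, and let $\Lambda$ now denote the overflow in the frame. The final battery level is $b'=b+Y+M-\Lambda$.

Call the frame *typical* if the harvest in its first $s$ time units is within $\theta B/4$ of $s$ for every $s\le L$. By the exponential maximal inequality, this fails with probability $e^{-\Omega(B^{3/4})}$. The number of planned wake-ups in the first $s$ time units is $s+O(\sqrt B)$. In a typical frame, harvest and planned spending thus differ by at most $\theta B$ on every subinterval.

After a miss, the battery then stays at or below $\theta B$ for the rest of the frame. After an overflow, it stays at or above $(1-\theta)B$. At most one of $M$ and $\Lambda$ is positive, and the slopes of $h$ give

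$$h(b')+6(M+\Lambda)=h(b+Y).$$

In any frame, the two sides differ by at most $12(M+\Lambda)\le12(n+A)$. By Cauchy–Schwarz, atypical frames contribute $e^{-\Omega(B^{3/4})}$ to the expected difference. So (16) yields

$$\mathbb E\big[h(b')-h(b)+J+6(M+\Lambda)\big]\le(c+o(1))\,\varepsilon L/B. \tag{17}$$

*Summing over frames.* All planned spacings are at most $2$. A miss therefore raises the age by at most $2$ until the next reception. That reception comes within $2$ time units of the next energy arrival, so each miss adds at most $6$ to the expected area.

By conservation of energy, the sum of $\mathbb E[L-n]$ over frames equals the sum of $\mathbb E[\Lambda-M]$, up to $O(B)$. Together with (14), this gives

$$\mathbb EQ(t)-t/2\le\sum_{\text{frames}}\mathbb E\big[J+6(M+\Lambda)\big]+O(B).$$

The potential telescopes in (17). Hence $\Delta-1/2\le(c+o(1))\varepsilon/B$, which is the upper bound in Theorem 1.

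It remains to find the limit of $\kappa$, which is nonincreasing by definition. Let $c>\pi^2/2$ and $\pi/\sqrt{2c}<\rho<1$, and choose $\eta$ and $R$ as before. A single menu $\mathcal V$ that is a fine grid in $[-R,R]$ makes $H$ uniformly close to $z^2/2$ there. Since $\int_{\mathbb R}dz/(2c+z^2)=\pi/\sqrt{2c}$, the conclusion of Lemma 4 holds whenever $\lambda\ge\max\{2,|\mathcal V|\}$. The construction and the lower bound then give $\kappa(\lambda)\le c$. This completes the proof of Theorem 1. ∎

## V. Benchmarks and Consequences

### A. Evenly Spaced Sources and Small Surplus

**Proposition 1.** *Fix $\lambda\ge1$. Among sources with constant spacing $\tau\ge1/\lambda$, where $\tau$ may depend on $B$, the least excess age is $\Theta(1/B)$ as $B\to\infty$ in both modes.*

*Proof.* Let $T_*$ be a positive multiple of $\tau$ nearest to $1$, and put $w_*=1/T_*-1$. Any other positive multiple $T$ has $|T-1|\ge|T-T_*|/2\ge\tau/2$. Since $\psi(w)=(T-1)^2/(2T)$, we get $|w-w_*|\le8\lambda^2\psi(w)$ on every gap between two receptions. On the first and last gaps, $\int|w-w_*|\le1+\lambda T=O(1+\int\psi(w))$.

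In Lemma 2 we may replace $w$ by $w-w_*$, since each $Z_j$ has mean zero. With (4), this gives $\Delta-1/2=\Omega(1/B)$.

For the upper bound, send at the integers and wake whenever there is energy. Use the notation of Section IV-C with $L=n=1$ and $J=0$. Then $b'$ is the projection of $b+Y$ onto $[0,B-1]$, and $M+\Lambda$ is the distance moved. With $r=(B-1)/2$,

$$(b+Y-r)^2\ge(b'-r)^2+2r(M+\Lambda).$$

The left side has conditional mean $(b-r)^2+1$. The long-run mean of $M+\Lambda$ is thus at most $1/(B-1)$, and the excess age is at most $6/(B-1)$. ∎

**Corollary 1.** *For all sufficiently large $B$ and all $\delta\ge0$, both $\mathcal E_P$ and $\mathcal E_F$ are within absolute constant factors of*

$$\frac1{B^2}+\frac1{B+\delta B^2}.$$

*Proof.* Theorem 1 holds along every sequence with $\delta\le1$ and $\delta B\to\infty$. It therefore gives the claim for $D/B\le\delta\le1$, with some absolute constant $D$. For $\delta<D/B$, use monotonicity in $\lambda$ for the lower bound and Proposition 1 for the upper bound. For $\delta>1$, use (9) and monotonicity. ∎

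### B. An Energy Harvesting Source

**Corollary 2.** *Suppose that the source spends one energy unit per packet and receives no feedback. Suppose that it harvests from an independent Poisson process of fixed rate $\lambda>1$ into an initially full battery of size $B'$. If $B\to\infty$ and $B'/B\to\infty$, the least excess age is asymptotic to $\kappa(\lambda)/B^2$ in both modes.*

*Proof.* The transmitted packets form a source of rate at most $\lambda$, so the lower bound applies.

For the upper bound, use the vernier scheme with $L=\lfloor\min\{B^{5/4},\sqrt{BB'}\}\rfloor=o(B')$. By (13), a frame has at most $\lambda'L$ packets, for a fixed $\lambda'<\lambda$. The source serves a frame if it holds at least $\lambda'L$ units at its start, and is otherwise silent for that frame. The node's wake-ups are unchanged.

Consider a silent frame, and suppose that the source's battery was last full $s$ time units before it. The harvest in those $s$ units was at most $\lambda's+2\lambda'L-B'$. By the exponential maximal inequality, the probability that this holds for some $s$ is $e^{-\Omega(B')}$.

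A silent frame raises the age, until the next reception, by at most $L$ plus the age at its start in the original scheme. The latter age has bounded mean and is independent of the source's energy. After a silent frame, the next frame is served with conditional probability at least $1/2$. A served frame contains a reception with conditional probability at least $1/2$. The next reception therefore comes after mean time $O(L)$.

Each silent frame thus adds $O(L^2)$ expected area, and the average age increases by $O(L)e^{-\Omega(B')}=o(B^{-2})$. ∎

### C. Comparison of Schemes

In the short-slot limit, the infinite-battery (P) scheme of [1] waits for a fixed time and then takes the next Poisson packet. Its gaps have mean $1$ and variance $1/\lambda^2$.

At the other extreme, a node that requests updates at will can imitate any vernier scheme. By (9) and Theorem 1, its optimal excess age is asymptotic to $\pi^2/(2B^2)$. This is the familiar quadratic cost of confining a Brownian motion to an interval, and we use it only as a benchmark.

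For fixed $1<\lambda\le2$, the schemes compare as follows.

| Source and policy | Excess age |
|---|---|
| Poisson source, age-threshold scheme of [1], $B=\infty$ | $1/(2\lambda^2)$ |
| Best evenly spaced source, (P) or (F) | $\Theta(1/B)$ |
| Best source without feedback, (P) or (F) | $\sim\varpi^4/(2\delta B^2)\approx23.63/(\delta B^2)$ |
| Updates on request | $\sim\pi^2/(2B^2)\approx4.93/B^2$ |

In this range, feedback reduces the excess age by the asymptotic factor $\varpi^4/(\pi^2\delta)\approx4.79/\delta$.

## VI. Conclusion

This paper determines the large-battery limit of packet drop control, over all sources without feedback, in continuous time with Poisson energy arrivals. Dropped packets are what allow the node to adjust its reception rate. When the surplus packet rate is positive and at most the harvesting rate, the optimal excess age is inversely proportional to it, with the sharp constant $\varpi^4/2$. Full power down is enough to attain this value.

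We have not estimated the battery size at which vernier schemes first beat evenly spaced ones. Their timing precision grows with $B$, so the achievability result does not cover a fixed slot length. The sharp constant for bounded $\delta B$ also remains open.
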